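# THE LIMITS OF CORRELATION SHRINKAGE IN NETWORK-REGULARIZED HIGH-DIMENSIONAL COX REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Adding a Laplacian penalty to the Lasso can shrink the correlations in the information matrix of the Cox model, and this has been offered as a way to weaken the conditions for variable selection. We determine how much a quadratic penalty can gain in two settings with Gaussian covariates and independent censoring. First, suppose that the nonzero coefficients have magnitudes within a factor $1\pm\omega$ of a known value. For well-conditioned designs and sufficiently large samples, the bound 1 in the irrepresentable condition can be raised to $1/\omega$. No nonrandom quadratic penalty that also estimates consistently goes further. The limit is attained by amplifying the correlations, while proportional shrinkage gains nothing. Second, consider independent covariates, $s$ coefficients of equal magnitude and fixed total norm with random positions and signs, and $\log p\asymp n^\alpha$ with $0<\alpha<1/4$. Let the penalty matrix be an arbitrary positive semidefinite function of the design matrix, tuned with hindsight. Recovery of the signs, together with the risk scores up to scale, has a sharp threshold at $s=\rho_*^2n/(2\log p)$, where $\rho_*$ is an explicit correlation between the true risk score and a martingale residual. The plain Lasso attains this threshold. The sign-adaptive Laplacian net cannot pass it with any network built from the covariates or any initial estimator.

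*Key words and phrases:* Irrepresentable condition, Laplacian penalty, lower bound, sharp threshold, spurious correlation, survival data, weak oracle property.

## 1. Introduction

Genomic survival studies relate a failure time $T$ to a $p$-vector $X$ of expression levels through the proportional hazards model

$$\lambda(t\mid X)=\lambda_0(t)\exp(\beta_0^TX),\tag{1.1}$$

where only $s$ coefficients are nonzero and $p$ may far exceed the sample size $n$. The Lasso selects the wrong genes when irrelevant covariates are too strongly correlated with relevant ones. Such correlations may exist in the population, or they may be spurious, arising by chance among many covariates.

Sun, Lin, Feng and Li (2014) added a quadratic Laplacian penalty to the Lasso for model (1.1). They proved a weak oracle property, meaning correct selection together with uniformly consistent estimation, when $n\gg s^3(s\vee\log p)$. Their irrepresentable condition (C4) concerns the sum of the information matrix and the penalty matrix. They argued that a suitable Laplacian relaxes this condition by cancelling off-diagonal entries, and named this the correlation shrinkage effect. They also suggested that the network could be built from the expression data themselves. We ask how far these two ideas can go.

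Most existing theory for such penalties gives sufficient conditions or upper bounds in linear models (Hebiri and van de Geer (2011); Huang et al. (2011); Li et al. (2018); Tran, Wei and Donnat (2022)). Jia and Yu (2010) compared the irrepresentable conditions of the elastic net and the Lasso. The closest sharp result is Wainwright's (2009) threshold $n=2s\log p$ for the Lasso in linear regression. Neykov, Liu and Cai (2016) obtained the same order for single index models. Lower bounds for whole classes of estimators are known for symmetric convex penalties (Celentano and Montanari (2022)). On specially constructed ill-conditioned designs, they are also known for separable penalties (Zhang, Wainwright and Jordan (2017)) and preconditioned $\ell_1$-penalties (Kelner et al. (2021)). These results do not cover a penalty matrix whose entries are chosen after inspecting the design. Such a choice destroys the independence on which Wainwright's argument rests.

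For population correlations, we find the exact factor by which a nonrandom quadratic penalty can relax the irrepresentable condition while estimating consistently. Our main result concerns spurious correlations. With independent Gaussian covariates, equal effect sizes and $\log p\asymp n^\alpha$, $0<\alpha<1/4$, no quadratic penalty built from the covariates improves even the constant in the sample size that the Lasso needs for a scale-free weak oracle property. The proof uses irrelevant covariates to construct a direction that fits the residuals and on which the penalty cannot place much weight.

Section 2 describes the estimators, and Section 3 states the results. Section 4 works out an example, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Cox regression with a quadratic penalty

Let $C$ be the censoring time, $\widetilde T=T\wedge C$ and $\Delta=I(T\le C)$. We observe $n$ independent copies of $(\widetilde T,\Delta,X)$. The design matrix $\mathbb X$ has rows $X_i^T$ and columns $x_j$, and the risk sets are $R_i=\{k:\widetilde T_k\ge\widetilde T_i\}$. Unmarked norms are Euclidean or spectral. With $\gamma=\mathbb X\beta$, put

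$$\mathcal L(\beta)=\frac1n\sum_{i=1}^n\Delta_i\Big\{\log\sum_{k\in R_i}e^{\gamma_k}-\gamma_i\Big\}.$$

Given a positive semidefinite matrix $Q$ and $\lambda_1,\lambda_2\ge0$, a *solution* is any minimizer of

$$\mathcal L(\beta)+\lambda_1\|\beta\|_1+\frac{\lambda_2}2\beta^TQ\beta.\tag{2.1}$$

The elastic net has $Q=I$. The Laplacian net has $Q=L$, the normalized Laplacian of a weighted graph. Its diagonal entries are 0 or 1 and its eigenvalues lie in $[0,2]$. The adaptive Laplacian net of Sun et al. (2014) has $Q=SLS$, where the diagonal matrix $S$ holds the signs of an initial estimator.

Define the martingale residuals $r(\gamma)\in\mathbb R^n$ by

$$r_k(\gamma)=\Delta_k-\sum_i\Delta_i\pi_{ik},\qquad \pi_{ik}=\frac{I(k\in R_i)e^{\gamma_k}}{\sum_{l\in R_i}e^{\gamma_l}}.$$

The score is $U(\beta)=-\nabla\mathcal L(\beta)=\mathbb X^Tr(\mathbb X\beta)/n$. A vector $\widehat\beta$ is a solution if and only if

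$$U(\widehat\beta)=\lambda_1\zeta+\lambda_2Q\widehat\beta\quad\text{for some }\zeta\in\partial\|\widehat\beta\|_1.\tag{2.2}$$

### 2.2. Shrinking and amplifying correlations

Let $A$ be the support of $\beta_0$ and $z=\operatorname{sgn}(\beta_0)$. We identify $\mathbb R^A$ with the vectors supported on $A$. A solution with the correct signs also minimizes

$$\mathcal L(\beta)+\lambda_1z^T\beta+\frac{\lambda_2}2\beta^TQ\beta,\qquad\beta\in\mathbb R^A.\tag{2.3}$$

If $X\sim N(0,\Gamma)$ and $j\notin A$, then $x_j=\mathbb X_Aa_j+\epsilon_j$, where $a_j=\Gamma_{AA}^{-1}\Gamma_{Aj}$. Under independent censoring, the Gaussian vector $\epsilon_j$ is independent of $\mathbb X_A$ and the outcomes. At a minimizer $\check\beta$ of (2.3) with residual vector $r$, stationarity gives

$$U_j(\check\beta)-\lambda_2(Q\check\beta)_j=\lambda_1a_j^Tz+q_j^T\check\beta+\epsilon_j^Tr/n,\qquad q_j=\lambda_2(Q_{AA}a_j-Q_{Aj}).\tag{2.4}$$

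Variable $j$ is excluded only if this quantity lies in $[-\lambda_1,\lambda_1]$.

Proportional shrinkage takes $Q=D-c\Gamma$, with $D$ diagonal and $c\ge0$. Then $q_j=\lambda_2D_{AA}a_j$, exactly as for a weighted ridge penalty. Zou and Hastie (2005) noted the related fact that the elastic net itself shrinks the correlation matrix. By contrast, $Q=K\Gamma-I$ is positive semidefinite for large $K$ and gives $q_j=-\lambda_2a_j$. This convex penalty amplifies correlations. It acts in (2.4) like a negative ridge, the device behind the minimax concave penalty of Zhang (2010).

## 3. Theoretical Properties

We use the following conditions.

**(A1)** The baseline hazard and censoring law are fixed, $C$ is independent of $(X,T)$, $C\le\tau$, $P(C=\tau)>0$, and $0<\int_0^\tau\lambda_0(t)\,dt<\infty$.

**(A2)** $X\sim N(0,\Gamma)$, where $\Gamma$ has unit diagonal and eigenvalues in $[1/K,K]$ for a constant $K$.

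Sun et al. (2014) assumed bounded covariates, so the two sets of assumptions are not nested. Define

$$\theta=\max_{j\notin A}\|a_j\|_1,\qquad \mathcal B=\{\beta\in\mathbb R^A:(1-\omega)d\le|\beta_j|\le(1+\omega)d\text{ for all }j\in A\}.$$

The irrepresentable condition for the Lasso is $\theta<1$.

**Theorem 1** (Limit of the irrepresentable condition). *Assume (A1) and (A2), and fix $\omega\in[0,1)$.*

(a) *Let $Q=K\Gamma-I$ and $\lambda_2=\lambda_1/d$. Suppose that*

$$\limsup\omega\theta<1,\qquad d\sqrt s=O(1),\qquad \frac{n\lambda_1^2}{\log p}\to\infty,\qquad\frac{\sqrt s\lambda_1}{d}\to0.$$

*Then, with probability tending to one uniformly over $\beta_0\in\mathcal B$, the solution is unique, has the correct signs, and satisfies $\|\widehat\beta-\beta_0\|\le C_0\sqrt s\lambda_1$ for a constant $C_0$.*

(b) *Let $n$ and $p$ be arbitrary, and let $Q$, $\lambda_1>0$ and $\lambda_2$ be nonrandom. Suppose that $(\omega-\varepsilon)\theta>1$ for some $\varepsilon\ge0$. Then for some $\beta_0\in\mathcal B$, the probability that a solution has the correct signs and satisfies $\|\widehat\beta-\beta_0\|_\infty\le\varepsilon d$ is at most $1/2$.*

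(c) *Let $Q=D-c\Gamma$, $\lambda_1>0$ and $\lambda_2$ be nonrandom, with $D$ diagonal and $c\ge0$. If $\theta>1$, then for some $\beta_0\in\mathcal B$, the probability that a solution has the correct signs is at most $1/2$.*

The penalty in (a) uses $\Gamma$ and $d$ but not $A$, whereas the penalty in (b) may depend on $A$. For equal magnitudes, $\omega=0$, a quadratic penalty removes the irrepresentable condition altogether.

One might hope to remove spurious correlations in the same way. The sample version of $K\Gamma-I$ is indefinite when $p>n$, so the question is whether it has a positive semidefinite substitute. We study this in the case most favorable to Theorem 1(a), that of equal magnitudes.

**(A3)** $\Gamma=I$, $\log p\asymp n^\alpha$ for some $\alpha\in(0,1/4)$, and $2s\log p/n\to\xi\in(0,\infty)$. Moreover, $\beta_0=B\bar z$, where $B>0$ is fixed and $\bar z=z/\sqrt s$. The vector $z$ is uniform over sign vectors with $s$ nonzero entries, and is independent of $\mathbb X$.

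Let $Z=\bar z^TX$, $Y(t)=I(\widetilde T\ge t)$ and $F(t)=P(\widetilde T\le t,\Delta=1)$. For $b\ge0$, define

$$\Lambda_b(t)=\int_0^t\frac{dF(t')}{E\{Y(t')e^{bZ}\}},\qquad M_b=\Delta-e^{bZ}\Lambda_b(\widetilde T).$$

Thus $M_b$ is the population residual of the fit $b\bar z$, and $EM_b=0$. Put

$$m(b)=E(ZM_b),\qquad\sigma^2(b)=EM_b^2,\qquad\rho_*=\max_{0\le b\le B}\frac{m(b)}{\sigma(b)}.$$

The function $m$ is strictly decreasing, because its derivative is minus an integrated weighted variance of $Z$. Also, $m(B)=0$. Since $M_b\le1$, it is not a multiple of $Z$. Hence $0<\rho_*<1$.

Call $\widehat\beta$ *$\varepsilon$-accurate* if

$$\operatorname{sgn}(\widehat\beta)=z\quad\text{and}\quad\max_i|X_i^T\widehat\beta/b-Z_i|\le\varepsilon\ \text{ for some }b>0.\tag{3.1}$$

This is a scale-free form of the weak oracle property. It requires uniformly accurate risk scores but permits any amount of overall shrinkage.

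The lower bound rests on the next result. Write $\mu_\eta(Q_{AA})$ for the $\lceil\eta s\rceil$th largest eigenvalue of $Q_{AA}$.

**Proposition 1** (Spurious directions). *Assume (A1)–(A3). For every $\varepsilon>0$ there is $\eta\in(0,1)$ with the following property. Let $Q=Q(\mathbb X)$ be positive semidefinite. Let $W_i=w(Z_i,\widetilde T_i,\Delta_i)$ for a fixed bounded function $w$ with mean 0 and variance 1. For large $n$, with probability at least $1-\varepsilon$, there is $v\in\mathbb R^p$ such that*

$$\|v\|_1\le(1+\varepsilon)\sqrt{\frac n{2\log p}},\qquad\|\mathbb Xv-W\|\le\varepsilon\sqrt n,\tag{3.2}$$

*and, for all $y\in\mathbb R^p$,*

$$v^TQy\le(1+\varepsilon)\{\mu_\eta(Q_{AA})\,y^TQy\}^{1/2}+\varepsilon\sqrt{s/p}\,\|Qy\|.\tag{3.3}$$

By itself, (3.2) is a form of the $\ell_1$-quotient property of Gaussian matrices (Wojtaszczyk (2010)). The new part is (3.3). Although $Q$ sees every sample correlation, it cannot resist the spurious direction more strongly than it resists directions within the true support.

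**Theorem 2** (Sharp threshold for quadratic penalties). *Assume (A1)–(A3).*

(a) *Suppose that $\xi>\rho_*^2$. Let $Q=Q(\mathbb X)$ be any measurable positive semidefinite function of the design, and let $\varepsilon_n\to0$. With probability tending to one, there is no pair $\lambda_1,\lambda_2\ge0$ for which (2.1) has an $\varepsilon_n$-accurate solution.*

(b) *Suppose that $\xi<\rho_*^2$. Choose $b\in(0,B)$ with $m(b)^2>\xi\sigma^2(b)$, and set $\lambda_1=m(b)/\sqrt s$ and $\lambda_2=0$. For some $\varepsilon_n\to0$, the solution is unique and $\varepsilon_n$-accurate with probability tending to one.*

Part (a) places no limit on the computation spent on $Q$, and it covers every data-driven tuning rule. It does not follow from Fano's inequality. The information in one observation is unbounded as $B$ grows, whereas $\rho_*<1$ for every $B$.

The adaptive Laplacian net uses the outcomes through $S$, so it needs a separate statement.

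**Theorem 3** (Adaptive Laplacian net). *Assume (A1)–(A3), and let $L=L(\mathbb X)$ be any normalized Laplacian. With probability tending to one, the following hold for $Q=SLS$, simultaneously for all diagonal $S$ with entries in $\{-1,0,1\}$ and all $\lambda_1,\lambda_2\ge0$.*

(a) *If $\xi>\rho_*^2$ and $\varepsilon_n\to0$ is given, no solution is $\varepsilon_n$-accurate.*

(b) *If $\xi>1$, no solution has support $A$.*

## 4. Application to a Regulatory Module

Consider independent modules of the kind simulated by Sun et al. (2014). Each has one transcription factor and ten conditionally independent targets, whose correlations with the factor are $\pm0.7$. The network joins each factor to its targets. In their simulations the factors of the active modules are relevant. Suppose instead that $A$ consists of the targets of one irrelevant factor $j$. Then

$$|a_{ji}|=\frac{0.7}{1+9(0.7)^2}=\frac{0.7}{5.41},\qquad\theta=\frac7{5.41}>1.$$

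First choose nonrandom signs $S$ for which the Laplacian opposes these correlations, so that $Q_{AA}=I$ and $Q_{Aj}=-\operatorname{sgn}(a_j)/\sqrt{10}$. For weak effects the information matrix is nearly proportional to $\Gamma$, and a suitable $\lambda_2$ nearly cancels the off-diagonal block in (C4). Yet $q_j$ has the same signs as $a_j$. By the proof of Theorem 1(c), sign recovery has probability at most $1/2$ when $z=\operatorname{sgn}(a_j)$. This does not contradict the theorem of Sun et al., which has a separate condition on the bias of the penalty. It shows that (C4) cannot be interpreted on its own.

Now reverse the sign attached to the factor. Then $q_j=-c\lambda_2a_j$, where $c=5.41/(0.7\sqrt{10})-1>0$. With $\lambda_2=\lambda_1/(cd)$, the proof of Theorem 1(a) applies unchanged. Under its tuning conditions, this Laplacian recovers every sign pattern provided that

$$\frac{1+\omega}{1-\omega}<\frac{\theta+1}{\theta-1}\approx7.8.$$

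By Theorem 1(b), no nonrandom quadratic penalty that estimates consistently tolerates a larger ratio of effect sizes.

## 5. Discussion

Correlation shrinkage and prior knowledge of the support are different possible benefits of a network. Our results limit the first. In Theorems 2 and 3 the network carries no information about $A$, so they do not apply to an informative pathway database.

Three questions remain open. For a general matrix $Q(\mathbb X)$, we rule out sign recovery with accurate risk scores, but not sign recovery alone. The restrictions in (A3) to independent covariates, equal magnitudes and $\alpha<1/4$ may not all be needed. Finally, Theorem 1(b) does not cover signs or tuning parameters that depend on the data.

## Appendix: Proofs

Positive constants $c$ and $C$ may change between lines. We use standard bounds on the singular values of Gaussian matrices without comment.

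A differentiable convex function that is affine along a segment has constant gradient there. Hence all minimizers of (2.1) share the same residual vector and the same $\lambda_2Q\beta$, and so do all minimizers of (2.3). We begin with three lemmas. The first is a small-ball argument in the manner of Koltchinskii and Mendelson (2015).

**Lemma 1** (Curvature). *Assume (A1), (A2), $\|\beta_0\|=O(1)$ and $s=o(n)$. For each $K_1$ there is $c>0$ such that the following holds with probability tending to one. For all $\beta\in\mathbb R^A$ with $\|\beta\|\le K_1$ and all $i$, we have $\sum_{k\in R_i}e^{X_k^T\beta}\ge cn$. If also $\mathcal L(\beta)\le\mathcal L(0)+K_1$, then*

$$\mathcal L(\beta+h)-\mathcal L(\beta)-\nabla\mathcal L(\beta)^Th\ge c\|h\|^2\qquad(h\in\mathbb R^A,\ \|h\|\le1).\tag{A.1}$$

*On the same event, these statements remain true when any one row of $\mathbb X_A$ is replaced by a vector of no greater norm.*

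*Proof.* For some $c_0>0$ and $c_1\in(0,1]$, the following hold with probability tending to one:

- At least $c_0n$ subjects fail, and at least $4c_0n$ survive to $\tau$.
- $\|\mathbb X_A\|\le C\sqrt n$.
- No slab $\{x:|u^Tx-a|<c_1\}$ with $\|u\|=1$ contains more than $c_0n$ rows of $\mathbb X_A$.

The last statement holds because each slab has probability $O(c_1)$ and slabs have VC dimension $O(s)$.

Let $\gamma=\mathbb X\beta$. For a large constant $C_1$, at most $c_0n$ subjects have $|\gamma_k|>C_1$. Thus, even after one row is changed, each slab omits at least $c_0n$ survivors with $|\gamma_k|\le C_1$. Survivors belong to every risk set, so $S_i=n^{-1}\sum_{k\in R_i}e^{\gamma_k}\ge c$.

Next, $\mathcal L(\beta)-\mathcal L(0)\ge n^{-1}\sum_i\Delta_i\log S_i-C$. Under the additional hypothesis, at least half of the failures therefore have $S_i\le C$. For these failures, $\pi_{ik}\ge c/n$ at each survivor just described. The left side of (A.1) equals

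$$\frac1n\sum_i\Delta_i\log\Big\{1+\sum_k\pi_{ik}\,\phi\Big(X_k^Th-\sum_l\pi_{il}X_l^Th\Big)\Big\},\qquad\phi(x)=e^x-1-x.$$

Finally, $\phi\ge0$, and $\phi(x)\ge c_1^2\|h\|^2/3$ when $|x|\ge c_1\|h\|$. This proves (A.1). ∎

Any given bounded $\beta$ meets the hypotheses for large $K_1$ with probability tending to one, since the averages of $e^{\gamma_i}$ and $|\gamma_i|$ are then bounded. If the gradient of (2.3) at such a point has norm $G=o(1)$, convexity and (A.1) show that minimizers exist and lie within distance $G/c$ of it.

Below, $\mathbf Z$ and $\mathbf M_b$ are the vectors of sample values of $Z$ and $M_b$.

**Lemma 2** (Residuals). *Assume (A1)–(A3), and let $\varepsilon_n\to0$. Uniformly over $b\in[0,B+1]$ and $\|\gamma-b\mathbf Z\|_\infty\le\varepsilon_n$, the quantities*

$$n^{-1/2}\|r(\gamma)-\mathbf M_b\|,\qquad n^{-1/2}\|r(\gamma)\|-\sigma(b),\qquad\|\mathbb X_A^Tr(\gamma)/n-m(b)\bar z\|$$

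*tend to zero in probability. For fixed $b$ and $\gamma=b\mathbf Z$, the last is $O_P(\sqrt{s/n})$. With probability tending to one, $b\mapsto\mathbf M_b/\sqrt n$ is $C$-Lipschitz on $[0,B+1]$.*

*Proof.* We have $r_k(b\mathbf Z)=\Delta_k-e^{bZ_k}\widehat\Lambda_b(\widetilde T_k)$, where $\widehat\Lambda_b$ is the empirical version of $\Lambda_b$. The classes $\{Y(t)e^{bZ}\}$ and $\{I(\widetilde T\le t,\Delta=1)\}$ are Donsker. The function $E\{Y(t)e^{bZ}\}$ is monotone in $t$ and bounded away from zero. Integration by parts gives $\sup_{b,t}|\widehat\Lambda_b(t)-\Lambda_b(t)|=O_P(n^{-1/2})$, and hence $\sup_b\|r(b\mathbf Z)-\mathbf M_b\|=O_P(1)$.

Replacing $b\mathbf Z$ by $\gamma$ multiplies each $\pi_{ik}$ by a factor between $e^{-2\varepsilon_n}$ and $e^{2\varepsilon_n}$. This proves the first limit. The bound $|\partial M_b/\partial b|\le C(1+|Z|)e^{(B+1)|Z|}$ gives the Lipschitz property and, with the law of large numbers, the second limit.

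Write $\mathbb X_A=\mathbf Z\bar z^T+\mathbb X^\perp$, where $\mathbb X^\perp$ is independent of $\mathbf Z$ and the outcomes. A variance calculation gives $\|\mathbb X_A^T\mathbf M_b/n-m(b)\bar z\|=O_P(\sqrt{s/n})$ for each $b$. The remaining claims follow from the Lipschitz property and $\|\mathbb X_A\|=O_P(\sqrt n)$. ∎

**Lemma 3** (Random principal submatrices). *Let $Q$ be the Gram matrix of $\psi_1,\dots,\psi_p$, and let $0<\delta<1$ and $1\le h\le s$. Let $q_*$ be the least $q$ such that some subspace of dimension at most $h$ is within distance $\sqrt q$ of at least $(1-\delta)p$ of these vectors. Let $A$ be a uniformly random set of size $s$. With probability at least*

$$1-(1-\delta/2)^{\lfloor s/h\rfloor}-s^2/p,$$

*at least $\delta^2h/2$ eigenvalues of $Q_{AA}$ are $(1-\delta)q_*$ or larger.*

*Proof.* We may assume $q_*>0$. Draw the indices with replacement, which changes probabilities by at most $s^2/p$, and form $\lfloor s/h\rfloor$ blocks of size $h$. Call an index *far* if its vector has squared distance at least $q_*$ from the span of the other vectors in its block.

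By the definition of $q_*$, each index is far with probability at least $\delta$. A block therefore has at least $\delta h/2$ far indices with probability at least $\delta/2$, independently of the other blocks.

Let $E$ be the set of far indices in such a block. The diagonal entries of $Q_{EE}^{-1}$ are reciprocals of squared distances to spans, so $\operatorname{tr}Q_{EE}^{-1}\le|E|/q_*$. Thus at most $(1-\delta)|E|$ eigenvalues of $Q_{EE}$ are below $(1-\delta)q_*$. Eigenvalue interlacing completes the proof. ∎

**Proof of Proposition 1.** Fix $\delta>0$, small in terms of $\varepsilon$. Choose $\eta_1\le\delta^2/7$ with $(1-\delta/2)^{\lfloor1/\eta_1\rfloor}\le\delta$. Set $h=\lfloor\eta_1s\rfloor$ and $\eta=\delta^2\eta_1/4$. Applying Lemma 3 conditionally on $\mathbb X$ gives

$$P\{\mu_\eta(Q_{AA})\ge(1-\delta)q_*\}\ge1-\delta-o(1).\tag{A.2}$$

Let $J_0$ be a set of at least $(1-\delta)p$ indices attaining $q_*$.

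*Step 1: Many experiments on one design.* Independently of $\mathbb X$, choose a uniformly random set $\mathcal P$ of $p'=\lfloor p/2\rfloor$ columns. In its complement choose $N=\lfloor p/(2s)\rfloor$ disjoint random supports. Give each support independent signs and outcomes. This produces vectors $W^{(l)}$ and $u_l=W^{(l)}/\|W^{(l)}\|$, with any fixed unit vector used if $W^{(l)}=0$.

Each experiment has the original law, so the probability that the conclusion fails equals the expected fraction of experiments in which it fails. Given the index sets, the $W^{(l)}$ are independent and identically distributed, and are independent of $\mathbb X_{\mathcal P}$. Note that $N=p^{1-o(1)}$ and $n=p^{o(1)}$.

Let $\varphi$ be the standard normal density, and define

$$\kappa^2=2(1-\delta)\log p,\qquad f(x)=\frac{\operatorname{sgn}(x)I(|x|\ge\kappa)}{2\varphi(\kappa)},\qquad\chi(x)=f(x)-x.$$

For $j\in\mathcal P$, put $\bar f_j=N^{-1}\sum_l|f(x_j^Tu_l)|$. Call $j$ *regular* if $\bar f_j\le1$ and $\|x_j\|^2\le2n$. Let $J$ consist of the regular indices in $\mathcal P\cap J_0$. For experiment $l$, take the vector $v_l$ with entries

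$$v_{lj}=\frac{\sqrt n}{p'}f(x_j^Tu_l)\,I(j\in J).$$

*Step 2: Two-point estimates.* Let $V,V'$ be standard normal with correlation $t$, and put $G(t)=P(V\ge\kappa,V'\ge\kappa)/\varphi(\kappa)^2$. Mills' inequality and Plackett's (1954) identity give

$$G(0)\le\kappa^{-2},\qquad G'(t)=(1-t^2)^{-1/2}\exp\{\kappa^2t/(1+t)\}.$$

In particular, $|G(t)-G(0)|\le2|t|e^{\kappa^2|t|}$. Since $E\{Vf(V)\}=1$,

$$E|f(V)f(V')|=\tfrac12\{G(t)+G(-t)\}\le\kappa^{-2}+2|t|e^{\kappa^2|t|},$$

$$\Xi(t):=E\{\chi(V)\chi(V')\}=\tfrac12\{G(t)-G(-t)\}-t.$$

We claim that $|\Xi(t)|\le C\kappa^4|t|^3e^{\kappa^2|t|}$. For $|t|\le\kappa^{-2}$, this follows from Taylor's theorem and $|G'''|\le C\kappa^4$. For larger $|t|$, it follows from the bound on $|G(t)-G(0)|$.

Hoeffding's inequality, applied to $u_1^TW^{(2)}$ and to $\|W^{(2)}\|^2$, gives $P(|u_1^Tu_2|>t)\le3e^{-cnt^2}$ on $[0,1]$. By (A3), $\kappa^4=o(\sqrt n)$. Also $\Xi(1)\le Ef(V)^2\le Cp^{1-\delta}$. It follows that

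$$E(\kappa\bar f_j)^2\le1+o(1),\qquad\{E\,\Xi(u_1^Tu_2)^2\}^{1/2}\le C\kappa^4n^{-3/2}=o(1/n).\tag{A.3}$$

The first bound shows that a column is regular with probability $1-o(1)$. Hence $E|\mathcal P\setminus J|/p'\le2\delta+o(1)$.

*Step 3: Proof of (3.2).* Let $D_l=\{j\in\mathcal P:|x_j^Tu_l|\ge\kappa\}$ and $\bar D=2p'\varphi(\kappa)/\kappa=p^{\delta-o(1)}$. Chebyshev's inequality gives

$$|D_l|/\bar D\to1,\qquad\sum_{j\in D_l}|x_j^Tu_l|/(\kappa\bar D)\to1$$

in probability. The nonzero entries of $v_l$ have modulus $\sqrt n/(\kappa\bar D)$, so $\|v_l\|_1\le\{1+o_P(1)\}\sqrt n/\kappa$. By the Cauchy–Schwarz inequality and (A.3), for large $n$,

$$E\Big(\frac1N\sum_l\frac{|D_l\setminus J|}{\bar D}\Big)=E\Big(\frac1{p'}\sum_{j\in\mathcal P\setminus J}\kappa\bar f_j\Big)\le2\sqrt\delta.$$

Outside an expected fraction $2\delta^{1/4}+o(1)$ of the experiments, we therefore have

$$1-\delta^{1/4}-o(1)\le u_l^T\mathbb Xv_l/\sqrt n\le1+o(1).$$

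Given $u_l$, the matrix $(I-u_lu_l^T)\mathbb X_{\mathcal P}$ is independent of $D_l$. Its columns in $D_l$ form a matrix of norm at most $2\sqrt{\bar D}$ with probability tending to one. Whatever the set $J$, the component of $\mathbb Xv_l/\sqrt n$ orthogonal to $u_l$ is thus $O_P(1/\kappa)$. Since $\|W^{(l)}\|/\sqrt n\to1$ in probability, (3.2) follows.

*Step 4: Quadratic forms in $v_l$.* Let $H$ be a positive semidefinite matrix indexed by $J$, with $\operatorname{tr}H\le t$ and $\|H\|\le t/h$. Both $H$ and $t$ may depend on all the data, but not on $l$. We show that

$$v_l^THv_l\le\{1+o(1)\}\,t/p'\tag{A.4}$$

outside a fraction $o_P(1)$ of the experiments. Split $v_l=v_l'+v_l''$ according to $f(x)=x+\chi(x)$.

For the linear part,

$$v_l'^THv_l'=\frac n{\|W^{(l)}\|^2}\,W^{(l)T}\widetilde HW^{(l)},\qquad\widetilde H=\mathbb X_JH\mathbb X_J^T/p'^2.$$

Since $\|\mathbb X_{\mathcal P}\|^2=\{1+o_P(1)\}p'$, we have

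$$\operatorname{tr}\widetilde H\le\{1+o_P(1)\}\frac t{p'},\qquad\|\widetilde H\|_F\le\{1+o_P(1)\}\frac t{p'\sqrt h}.$$

The covariance matrix of $\operatorname{vec}(WW^T-I)$ has bounded norm, because the entries of $W$ are independent, centered and bounded. The corresponding empirical second-moment matrix differs from it by $O_P(n^2/\sqrt N)=o_P(1)$ in Frobenius norm. With probability tending to one, therefore,

$$\frac1N\sum_l\big(W^{(l)T}\widetilde HW^{(l)}-\operatorname{tr}\widetilde H\big)^2\le C\|\widetilde H\|_F^2$$

simultaneously for all symmetric $\widetilde H$. As $h\to\infty$, this proves (A.4) for $v_l'$.

For the nonlinear part, let $\Psi$ have entries $\chi(x_j^Tu_l)I(j\text{ regular})$, for $l\le N$ and $j\in\mathcal P$. Given the $u_l$, its columns are independent. Their squared norms are at most $N/\varphi(\kappa)+4Nn\le CNp^{1-\delta}$. Their second-moment matrix is bounded, in the semidefinite order, by $\mathcal K=(\Xi(u_l^Tu_{l'}))_{l,l'}$. Bounding the off-diagonal part by its Frobenius norm and using (A.3), we get

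$$E\|\mathcal K\|\le\Xi(1)+N\{E\,\Xi(u_1^Tu_2)^2\}^{1/2}=o(N/n).$$

We now use the matrix Chernoff bound (Tropp (2015), Theorem 5.1.1). For independent positive semidefinite $N\times N$ matrices $Y_j$ with $\|Y_j\|\le R$, it states that

$$E\Big\|\sum_jY_j\Big\|\le(e-1)\Big\|\sum_jEY_j\Big\|+R\log N.$$

This yields $E\|\Psi\|^2=o(p'N/n)$. Consequently,

$$\frac1N\sum_lv_l''^THv_l''\le\frac{n\|\Psi\|^2}{Np'^2}\operatorname{tr}H=o_P(1)\frac t{p'}.$$

Markov's inequality and the triangle inequality complete the proof of (A.4).

*Step 5: Proof of (3.3).* Since $J\subset J_0$, the eigenvalues of $Q_{JJ}$ after the largest $h$ sum to at most $p'q_*$. Let $\Pi$ project onto its leading $2h$ eigenvectors, and put $Q'=Q_{JJ}(I-\Pi)$. Then $\operatorname{tr}Q'\le p'q_*$ and $\|Q'\|\le p'q_*/h$. Applying (A.4) to $Q'$ and to $\Pi$ gives, for all but a vanishing fraction of the experiments,

$$v_l^TQ'v_l\le\{1+o(1)\}q_*,\qquad\|\Pi v_l\|^2\le3h/p'\le\delta^2s/p.$$

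For every $y\in\mathbb R^p$, the Cauchy–Schwarz inequality gives

$$v_l^TQy\le(v_l^TQ'v_l)^{1/2}(y^TQy)^{1/2}+\|\Pi v_l\|\,\|Qy\|.$$

Together with (A.2), this proves (3.3). The total failure probability is at most $\delta+2\delta^{1/4}+o(1)$, so a sufficiently small $\delta$ completes the proof. ∎

**Proof of Theorem 1.** (a) We use the primal–dual construction of Wainwright (2009). The assumptions imply $s=o(n)$ and $\|\beta_0\|=O(1)$. The martingale variance formula gives

$$E\|U_A(\beta_0)\|^2\le\frac1n\int_0^\tau\lambda_0(t)\,dt\;E\big(\|X_A\|^2e^{\beta_0^TX}\big)\le\frac{Cs}n.$$

With probability tending to one, the gradient of (2.3) at $\beta_0$ therefore has norm at most $C\sqrt s\lambda_1$. By Lemma 1, $\|\check\beta-\beta_0\|\le C\sqrt s\lambda_1=o(d)$, so $\check\beta$ has the correct signs.

The same lemma bounds the residuals of $\check\beta$ by

$$|r_i|\le1+C\exp(X_i^T\beta_0+\|X_{iA}\|/\sqrt s).$$

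Thus $\|r\|=O_P(\sqrt n)$, and by independence $\max_j|\epsilon_j^Tr|/n=O_P(\sqrt{\log p/n})=o_P(\lambda_1)$. Also $q_j=-\lambda_1a_j/d$ and $\|a_j\|\le\sqrt K$. Uniformly in $j\notin A$, the modulus of (2.4) is at most

$$\lambda_1|a_j^T(z-\check\beta/d)|+o_P(\lambda_1)\le\lambda_1\{\omega\theta+o_P(1)\}.$$

Hence $\check\beta$ satisfies (2.2) with $|\zeta_j|<1$ off $A$. Every solution is then supported on $A$, and (A.1) at $\check\beta$ gives uniqueness.

(b) Choose $j$ with $\|a_j\|_1=\theta$, and write $a=a_j$ and $q=q_j$. Choosing each sign, and each magnitude from $(1\pm\omega)d$, we can find $\beta_0\in\mathcal B$ with

$$\lambda_1a^Tz+q^T\beta_0=\sum_i\big(|\lambda_1a_i+dq_i|+\omega d|q_i|\big).$$

For every $\beta$ with $\|\beta-\beta_0\|_\infty\le\varepsilon d$, it follows that

$$\lambda_1a^Tz+q^T\beta\ge\sum_i\big\{|\lambda_1a_i+dq_i|+(\omega-\varepsilon)d|q_i|\big\}\ge(\omega-\varepsilon)\lambda_1\theta>\lambda_1.$$

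By (2.4), a solution of the required kind can exist only if (2.3) has a minimizer and $\epsilon_j^Tr<0$. The common residual vector of these minimizers depends only on $\mathbb X_A$ and the outcomes. By the symmetry of $\epsilon_j$, this event has probability at most $1/2$.

(c) Take $z=\operatorname{sgn}(a)$, with arbitrary signs where $a_i=0$. The entries of $D$ are nonnegative and $q=\lambda_2D_{AA}a$. Thus $\lambda_1a^Tz+q^T\beta\ge\lambda_1\theta>\lambda_1$ for every $\beta$ with signs $z$. Conclude as in (b). ∎

**Proof of Theorem 2.** (a) Suppose that $\widehat\beta$ is an $\varepsilon_n$-accurate solution with scale $b$. Put

$$y=\widehat\beta/b,\qquad\lambda=\lambda_2b,\qquad r=r(\mathbb X\widehat\beta),\qquad g=\lambda Qy.$$

The bounds below hold on events of probability tending to one. All $o(1)$ terms are uniform over the tuning parameters and such solutions.

The least singular value of $\mathbb X_A$ is at least $\sqrt n/2$, so $\|y-\bar z\|\le2\varepsilon_n$. By (2.2), $y^TU(by)\ge0$. If $b>B+1$, convexity would give $y^TU\{(B+1)y\}\ge0$. Lemma 2 shows that this quantity equals $m(B+1)+o(1)<0$. Hence $b\le B+1$.

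Set $\nu=m(b)-\lambda_1\sqrt s$. Lemma 2 and (2.2) give $\|g_A-\nu\bar z\|=o(1)$. Taking the inner product with $y$, we obtain

$$\nu\ge-o(1),\qquad\lambda y^TQy=\nu+o(1).\tag{A.5}$$

In particular, $\lambda_1\sqrt s\le C$, and so

$$\|g\|\le\|\mathbb X\|\,\|r\|/n+\lambda_1\sqrt p\le C\sqrt{p/s}.\tag{A.6}$$

Fix $\eta\in(0,1)$, and let $\Pi_A$ project onto the leading $\lceil\eta s\rceil$ eigenvectors of $Q_{AA}$. This projection does not depend on the signs. Given $\mathbb X$ and $A$, the variable $\|\Pi_A\bar z\|^2$ has mean $\eta+o(1)$ and variance at most $2/s$. Since $\|\Pi_Ag_A\|\ge\lambda\mu_\eta(Q_{AA})\|\Pi_Ay\|$, we conclude that

$$\lambda\mu_\eta(Q_{AA})\le\nu+o(1).\tag{A.7}$$

Now fix a small $\varepsilon>0$ and a grid of mesh $\varepsilon$ in $[0,B+1]$. For each grid point $b'$, choose a bounded function $w$ with mean 0 and variance 1 that is within $\varepsilon$ of $M_{b'}/\sigma(b')$ in $L^2$. Apply Proposition 1 to each of these functions, with $\varepsilon^2$ in place of $\varepsilon$. The conclusions hold together with probability at least $1-C\varepsilon$.

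Take the vector $v$ belonging to the grid point nearest $b$. Lemma 2 and (3.2) give

$$v^T\mathbb X^Tr/n\ge\sigma(b)-C\varepsilon-o(1).$$

On the other hand, (2.2), (3.2), (3.3) and (A.5)–(A.7) give

$$\begin{aligned}
v^T\mathbb X^Tr/n&\le\lambda_1\|v\|_1+\lambda v^TQy\\
&\le\xi^{-1/2}\lambda_1\sqrt s+\nu+C\varepsilon+o(1)\\
&\le\max(1,\xi^{-1/2})\,\rho_*\sigma(b)+C\varepsilon+o(1).
\end{aligned}$$

The last line uses $\nu\ge-o(1)$ and $\lambda_1\sqrt s+\nu=m(b)\le\rho_*\sigma(b)$.

The constant $C$ does not depend on $\varepsilon$, the function $\sigma$ is bounded away from zero on $[0,B+1]$, and $\max(1,\xi^{-1/2})\rho_*<1$. For small $\varepsilon$ the two bounds are incompatible. An accurate solution therefore exists with probability at most $C\varepsilon+o(1)$. Let $\varepsilon\to0$.

(b) Condition on $z$. Let $\check\beta$ be the minimum-norm minimizer of (2.3), which is now $\mathcal F(\beta)=\mathcal L(\beta)+m(b)\bar z^T\beta$. Lemmas 1 and 2 give

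$$\|\check\beta-b\bar z\|=O_P(\sqrt{s/n}).$$

The component of $\check\beta$ orthogonal to $\bar z$ has a law invariant under rotations fixing $\bar z$. Its supremum norm is therefore $O_P(\sqrt{\log s/n})=o_P(s^{-1/2})$. Thus $\check\beta$ has the correct signs.

We control the risk scores by a leave-one-out argument in the spirit of El Karoui et al. (2013). Write $X_{iA}=Z_i\bar z+X_i^\perp$. Define $\beta^{(i)}$ in the same way as $\check\beta$, with $X_i^\perp$ replaced by zero and the outcomes unchanged. With probability tending to one,

$$\max_i\|X_{iA}\|\le2\sqrt s,\qquad\max_ie^{(B+1)|Z_i|}\le n^{o(1)}.$$

The replacement changes the gradient at $b\bar z$ by at most $\sqrt s\,n^{-1+o(1)}$. Lemma 1 then gives $\max_i\|\beta^{(i)}-b\bar z\|=O_P(\sqrt{s/n})$. Since $X_i^\perp$ is independent of $\beta^{(i)}$, the numbers $t_i=X_i^{\perp T}\beta^{(i)}$ satisfy

$$\max_i|t_i|=O_P(\sqrt{s\log n/n})=o_P(1).$$

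Let $\gamma^{(i)}$ be the fitted predictor in the modified problem, and let $e_i$ be the $i$th coordinate vector. Stationarity in that problem gives

$$-n\nabla\mathcal F(\beta^{(i)})=\mathbb X_A^T\{r(\gamma^{(i)}+t_ie_i)-r(\gamma^{(i)})\}+X_i^\perp r_i(\gamma^{(i)}).$$

Along the segment between these two predictors, Lemma 1 gives

$$\|\partial r/\partial\gamma_i\|_1\le2\sum_l\Delta_l\pi_{li}\le Ce^{\gamma_i}\le n^{o(1)},$$

and likewise $|r_i|\le n^{o(1)}$. Hence $\|\nabla\mathcal F(\beta^{(i)})\|\le\sqrt s\,n^{-1+o(1)}$. Since $\mathcal F(\check\beta)\le\mathcal F(0)$, we may apply (A.1) at $\check\beta$ to obtain

$$c\|\beta^{(i)}-\check\beta\|^2\le\mathcal F(\beta^{(i)})-\mathcal F(\check\beta)\le\|\nabla\mathcal F(\beta^{(i)})\|\,\|\beta^{(i)}-\check\beta\|.$$

Because $s/n\asymp n^{-\alpha}$, it follows that

$$\max_i|X_i^T\check\beta-bZ_i|=O_P\big(\sqrt{s\log n/n}+sn^{-1+o(1)}\big)=o_P(1).$$

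Lemma 2 now shows that the residual vector of $\check\beta$ has $\|r\|/\sqrt n\to\sigma(b)$. It is independent of the irrelevant columns, so

$$\sqrt s\max_{j\notin A}|U_j(\check\beta)|\le\sqrt\xi\,\sigma(b)+o_P(1).$$

The limit is less than $m(b)=\sqrt s\lambda_1$. Thus $\check\beta$ is a solution, and uniqueness follows as in Theorem 1(a). ∎

**Proof of Theorem 3.** Since $\|L\|_F^2\le4p$ and $A$ is uniform, the off-diagonal part of $L_{AA}$ has expected squared Frobenius norm at most $4s^2/p\to0$. Multiplication by $S$ cannot increase this norm.

Suppose that a solution has support $A$, and let $r$ be its residual vector. With probability tending to one the sample contains a failure and a survivor, so $r\ne0$. Put $h_j=\lambda_2Q_{jj}\widehat\beta_j$ and $g=\lambda_2Q\widehat\beta=Qh$. Then $\|g\|\le2\|h\|$ and $\|g_A-h\|=o(1)\|h\|$. Since $\zeta^Th\ge0$, (2.2) gives

$$\{1-o(1)\}(\lambda_1^2s+\|h\|^2)^{1/2}\le\|\mathbb X_A^Tr\|/n\le\{1+o(1)\}\|r\|/\sqrt n.\tag{A.8}$$

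Fix $\delta\in(0,1)$ and let $\kappa^2=2(1-\delta)\log p$. For a fixed unit vector $u$, a binomial tail bound shows that at least $p^{\delta/2}$ columns have $|x_j^Tu|\ge\kappa$, except with probability $\exp(-p^{\delta/2})$. Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points, and use $\max_j\|x_j\|\le2\sqrt n$. With probability tending to one, the same count holds for every unit vector, with threshold $\kappa-2/\sqrt n$.

Apply this to $r/\|r\|$. By (A.8), one of these columns has $|g_j|\le\|g\|p^{-\delta/4}=o(\|r\|/n)$. Hence (2.2) implies $\lambda_1\ge(\kappa-1)\|r\|/n$, that is,

$$\lambda_1\sqrt s\ge\{\sqrt{(1-\delta)\xi}-o(1)\}\,\|r\|/\sqrt n.\tag{A.9}$$

If $\xi>1$ and $\delta$ is small, this contradicts (A.8), proving (b).

For an $\varepsilon_n$-accurate solution, the derivation of (A.5) used only that $Q$ is positive semidefinite. Thus $\lambda_1\sqrt s\le m(b)+o(1)$, while Lemma 2 gives $\|r\|/\sqrt n=\sigma(b)+o(1)$. If $\xi>\rho_*^2$ and $\delta$ is small, these contradict (A.9), proving (a). ∎
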